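# Iterated Soft Shrinkage Without Orthogonality: Sharp Bounds for Riesz Bases and Redundant Dictionaries

Claude

*Autonomous unpublished manuscript*

***Abstract*— Xu and Osher proved that, in an orthonormal basis, Bregman iteration turns soft shrinkage into firm shrinkage. We determine how much of this survives without orthogonality. (a) Suppose a Riesz basis of $n\le\infty$ elements satisfies Parseval's identity up to a factor $1\pm\delta$, with $\delta\le 1/2$. After $k$ steps, the relative error in their subgradient formula and the relative weighted mean square error in their firm shrinkage formula are both at most of order $\min\{1,\delta\log(2+\min\{n,\log k\})\}$. The case $\delta=0$ is their theorem, and both orders are attained when $n\ge\delta^{-4}$ and $k\ge\delta^{-2}$. (b) For any bounded synthesis operator and any convex regularizer for which the minimizers exist, the residual of the averaged iterates lies in a cardioid determined by one variational problem. Over all $k$, no smaller closed region will do. In particular, the ratio of the two residual norms lies between the optimal constants $\sqrt{2/3}$ and $3$.**

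***Index Terms*— Bregman iteration, inverse scale space, firm shrinkage, hard shrinkage, Riesz basis, redundant dictionary, Rademacher–Menshov inequality.**

## I. Introduction

Iterative regularization [2] and its continuous limit, the inverse scale space flow [3], restore the contrast that variational denoising removes. For the $\ell^1$ penalty in an orthonormal wavelet basis, Xu and Osher [1, Theorem 1] solved the iteration exactly. The subgradients are clipped multiples of the data, and the iterates are firm shrinkage [4]. It follows that the mean of the iterates is soft shrinkage and that their continuous limit is hard shrinkage.

Their proof treats each coefficient separately, which is not possible in a biorthogonal basis or a redundant dictionary. Later work obtained exact relations between the flow and variational regularization under structural hypotheses [5]–[7]. Here we ask how large the error can be when those hypotheses fail.

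For a basis within $\delta\le1/2$ of orthonormal, one might expect a relative error of order $\delta$. This is true for a single minimization, but false for the iteration. In infinite dimensions the worst case after $k$ steps has order $\min\{1,\delta\log\log k\}$ for large $k$. For the flow in dimension $n\ge\delta^{-4}$ it has order $\min\{1,\delta\log n\}$.

Section II recalls the iteration and earlier results. Section III compares the averaged iterates with variational regularization for arbitrary dictionaries. Section IV uses this comparison to extend the theorem of [1] to Riesz bases, and Section V gives the matching examples. The longer proofs are in the appendices. Throughout, $C$ denotes positive absolute constants.

## II. Iterative Regularization, Wavelet Shrinkage and Earlier Comparisons

Let $\Psi:X\to Y$ be a bounded linear operator between real Hilbert spaces. Let $J$ be proper, convex and lower semicontinuous on $X$. For $f\in Y$ and $\lambda>0$, the Bregman iteration starts from $v^0=0$ and sets

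$$u^k\in\operatorname*{argmin}_u\Big\{J(u)+\frac\lambda2\|f+v^{k-1}-\Psi u\|^2\Big\},\qquad v^k=v^{k-1}+f-\Psi u^k. \tag{1}$$

Its optimality condition is

$$p^k:=\lambda\Psi^*v^k\in\partial J(u^k). \tag{2}$$

We also consider the mean of the iterates and a single minimization with parameter $k\lambda$:

$$\bar u^k=\frac1k\sum_{m=1}^k u^m,\qquad w^k\in\operatorname*{argmin}_u\Big\{J(u)+\frac{k\lambda}2\|f-\Psi u\|^2\Big\}. \tag{3}$$

We assume that these minimizers exist. In shrinkage problems, $X=\ell^2$, $J=\|\cdot\|_1$ and $\Psi u=\sum_j u_j\psi_j$. Existence is then automatic for finite dictionaries and for Riesz bases.

For a basis, write $f=\Psi c$. Let $P$ clip each coordinate to $[-1,1]$, and put

$$q^k=P(k\lambda c),\qquad F^k=c-\frac{q^k-q^{k-1}}\lambda. \tag{4}$$

Then $F^k$ is the firm shrinkage of $c$ with thresholds $1/(k\lambda)$ and $1/((k-1)\lambda)$. Theorem 1 of [1] says that, for an orthonormal basis, (2) holds with

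$$p^k=q^k,\qquad u^k=F^k.$$

Equivalently, $\bar u^k=w^k$ for every $k$.

Burger, Gilboa, Moeller, Eckardt and Cremers [5] proved the continuous analogue of this last identity under a diagonal dominance condition. For a finite basis, the condition is on $(\Psi^*\Psi)^{-1}$. Bungert, Burger, Chambolle and Novaga [6] proved it for absolutely one-homogeneous functionals whose gradient flow generates eigenvectors. Berthier [7] compared averaged trajectories of diagonal linear networks with the lasso. His comparison is exact for monotone paths, and otherwise involves a measure of nonmonotonicity and a problem-dependent constant. Closeness to an orthonormal basis in operator norm does not imply diagonal dominance, and these results give no uniform estimate in that setting.

Without structural hypotheses, the closest result we know is due to Wu, Bartlett, Telgarsky and Yu [8]. For a smooth convex function, they compare a gradient descent iterate $x$ with the corresponding regularized minimizer $y$. They prove $\|x-y\|\le\|x\|/\sqrt2$, and hence $2-\sqrt2\le\|x\|/\|y\|\le2+\sqrt2$. Their argument also applies to proximal steps, for which the upper constant $3$ is classical in semigroup theory (cf. [9]).

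## III. Iterative Regularization Applied to Arbitrary Dictionaries

The following theorem replaces the identity $\bar u^k=w^k$.

**Theorem 1.** *In (1) and (3), put $r=f-\Psi w^k$ and $z=\Psi(w^k-\bar u^k)$.*

(1) *For every $k\ge1$,*
$$\|z\|^2\le\|r\|\,\|z\|+\langle r,z\rangle. \tag{5}$$
*For $z\ne0$ this is the cardioid $\|z\|\le(1+\cos\alpha)\|r\|$, where $\alpha$ is the angle between $z$ and $r$.*

(2) *Consequently,*
$$\|z\|\le2\|r\|,\qquad \sqrt{2/3}\,\|r\|\le\|f-\Psi\bar u^k\|\le3\|r\|. \tag{6}$$

(3) *Let $0\le\alpha<\pi$ and $0<\rho\le1+\cos\alpha$. There is a sequence of examples, with $J=\|\cdot\|_1$, finite dictionaries in $\mathbb R^3$ and suitable $k$, in which $\|z\|/\|r\|\to\rho$ and the angle tends to $\alpha$. In particular, the constants in (6) are the best that hold for all $k$.*

The proof is in Appendix A. It uses the known interpretation of (1) as a dual proximal point method (cf. [10], [11]). Put

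$$\phi(v)=\lambda^{-1}J^*(\lambda\Psi^*v)-\langle f,v\rangle.$$

If $\lambda\Psi^*v\in\partial J(u)$, then $\phi(v)$ is finite and $\Psi u-f\in\partial\phi(v)$. Therefore

$$v^{m-1}-v^m\in\partial\phi(v^m),\qquad -r\in\partial\phi(kr),\qquad v^k-kr=kz. \tag{7}$$

The additional ingredient is the following inequality.

**Lemma 1.** *Let $\phi$ be proper and convex, let $v^{m-1}-v^m\in\partial\phi(v^m)$ for $m\ge1$, and let $\phi(y)<\infty$. With $\ell_m=\|v^m-y\|$, we have for $k\ge1$*
$$k\big(\phi(v^k)-\phi(y)\big)\le\ell_k(\ell_0-\ell_k). \tag{8}$$

**Remark.** *The right side of (8) is at most $\ell_0^2/4$. Thus Lemma 1 refines the tight proximal point rate of Taylor, Hendrickx and Glineur [12].*

## IV. Iterative Regularization Applied to Riesz Bases

Now let $J=\|\cdot\|_1$, and let $\{\psi_j\}$ be a Riesz basis of $Y$ with $n\in\mathbb N\cup\{\infty\}$ elements. Assume that, for all $u\in\ell^2$,

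$$(1-\delta)\|\Psi u\|^2\le\|u\|^2\le(1+\delta)\|\Psi u\|^2,\qquad 0\le\delta\le\tfrac12. \tag{9}$$

Equivalently, $M=(\Psi^*\Psi)^{-1}$ satisfies $\|M-I\|\le\delta$. Define

$$L=\Big\lceil\log_2\big(1+\min\{n,\log_2(k+1)\}\big)\Big\rceil,\qquad \eta=\min\{1,\delta L\}. \tag{10}$$

**Theorem 2.** *Assume (9). For all $f=\Psi c$, $\lambda>0$ and $k\ge1$, the following hold.*

(1) *The subgradients satisfy*
$$\|p^k-q^k\|\le C\eta\,\|q^k\|. \tag{11}$$

(2) *The iterates satisfy*
$$\lambda^2\sum_{m=1}^k(2m-1)\|u^m-F^m\|^2\le C\eta\,\|q^k\|^2. \tag{12}$$

(3) *Both orders are optimal in the following range. Given $\delta>0$, $n\ge\delta^{-4}$ and $k\ge1$, some basis satisfying (9) and some $f\neq0$ make the left side of (11) at least $\eta\|q^k\|/C$. If also $k\ge\delta^{-2}$, some such basis and datum make the left side of (12) at least $\eta\|q^k\|^2/C$.*

Parts (1) and (2) are proved in Appendix B, and part (3) in Section V. For $\delta=0$ they give $p^k=q^k$ and $u^k=F^k$, the formulas of [1].

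The bound (12) is a relative error bound, because

$$\|q^k\|^2\le4\lambda^2\sum_{m=1}^k(2m-1)\|c-F^m\|^2.$$

Indeed, if $\lambda|c_j|\ge1$, the first step contributes $1$ to the weighted sum in coordinate $j$. If $0<\lambda|c_j|<1$, the first $s=\min\{k,\lfloor1/(\lambda|c_j|)\rfloor\}$ steps contribute $(s\lambda c_j)^2\ge|q_j^k|^2/4$.

### A. The clipped recursion

Replacing $(f,u)$ by $(\lambda f,\lambda u)$ reduces the problem to $\lambda=1$, which we assume in the proofs. Write $\Delta a^m=a^m-a^{m-1}$ and $e^m=(I-M)p^m$. Condition (2) reads $p^m=P(p^m+u^m)$, so

$$u^m=c-M\Delta p^m,\qquad p^m=P(p^{m-1}+c+\Delta e^m). \tag{13}$$

Each coordinate is therefore the output of a stop operator, in the terminology of hysteresis [13]. We need the standard stability estimate for this operator. Below, $\operatorname{osc}_I$ is the maximum minus the minimum over the integer times in $I$. For vectors it is taken coordinatewise.

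**Lemma 2.** *Let scalar sequences satisfy $x^m=P(x^{m-1}+\Delta a^m)$ and $y^m=P(y^{m-1}+\Delta b^m)$ for $s<m\le t$, with $x^s=y^s\in[-1,1]$. Then $|x^t-y^t|\le\operatorname{osc}_{[s,t]}(a-b)$. If $b$ is monotone on $[s,t]$, then $y^t=P(y^s+b^t-b^s)$.*

*Proof.* Put $h=a-b$. Since $P$ is nondecreasing and 1-Lipschitz,
$$x^m-y^m\le(x^{m-1}-y^{m-1}+\Delta h^m)_+.$$
By induction, $x^t-y^t\le h^t-\min_{[s,t]}h$. Exchanging the sequences gives the other bound. The last assertion also follows by induction. ∎

Put $Q=\|q^k\|$ and $D_j=\max_{m\le k}|p_j^m-q_j^m|$. Lemma 2 gives

$$D\le\operatorname{osc}_{[0,k]}e. \tag{14}$$

For the single minimization (3), the subgradient $p_*=k\Psi^*r$ satisfies $p_*=P(kc+(I-M)p_*)$. Hence $\|p_*-q^k\|\le\delta\|p_*\|$, and

$$\|p_*\|\le2Q,\qquad\|p_*-q^k\|\le2\delta Q. \tag{15}$$

There is no logarithm in (15). It enters through (14), because different coordinates can meet their largest perturbation at different times.

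**Remark.** *Suppose the entrywise absolute value $|I-M|$ has operator norm $\kappa<1/2$. Then (14) gives $D\le2|I-M|(|q^k|+D)$, so $\|D\|\le2\kappa Q/(1-2\kappa)$. The logarithm is thus absent for sufficiently localized bases.*

### B. Limiting case

Let $n<\infty$, and let $\mathcal H_\tau$ be hard shrinkage with threshold $\tau$. The inverse scale space flow is

$$p'=\Psi^*(f-\Psi u),\qquad p\in\partial J(u),\qquad p(0)=0.$$

**Corollary 1.** *Assume (9), and put $\eta_n=\min\{1,\delta\log(1+n)\}$. For every $t>0$,*
$$\|p(t)-P(tc)\|\le C\eta_n\|P(tc)\|,$$
$$\int_0^t s\,\|u(s)-\mathcal H_{1/s}c\|^2\,ds\le C\eta_n\int_0^t s\,\|c-\mathcal H_{1/s}c\|^2\,ds.$$
*Both orders are attained if $\delta>0$ and $n\ge\delta^{-4}$.*

*Proof.* By (7), $\lambda v^m$ is the projection of $\lambda v^{m-1}+\lambda f$ onto $\{v:\|\Psi^*v\|_\infty\le1\}$. This is the implicit Euler scheme for the indicator of that set minus $\langle f,\cdot\rangle$.

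Take $\lambda=t/k\to0$. By the exponential formula for maximal monotone operators [9], the piecewise linear interpolants converge uniformly on $[0,t]$ to the gradient flow. Its image under $\Psi^*$ is $p$. The derivatives of the interpolants are bounded by $\|f\|$, so the step functions with values $u^m$ converge weakly in $L^2(0,t)$ to $u$. Those with values $F^m$ converge strongly to $\mathcal H_{1/s}c$.

Now use (11), (12), weak lower semicontinuity, and the identities
$$\lambda^2(2m-1)=\int_{(m-1)\lambda}^{m\lambda}2s\,ds,\qquad\|P(tc)\|^2=\int_0^t2s\|c-\mathcal H_{1/s}c\|^2ds.$$
The lower bounds are proved in Section V-D. ∎

## V. Extremal Examples

We prove Theorem 2(3), with $\lambda=1$. Any symmetric matrix $M$ with $\|M-I\|\le\delta$ arises from a basis satisfying (9), by taking $\Psi=M^{-1/2}$. A smaller example can be padded to dimension $n$ by orthonormal directions in which $c$ vanishes. Set

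$$\nu=\big\lfloor\min\{\sqrt n/300,\ \log_4k\}\big\rfloor.$$

If $\log\nu<6$ or $\nu=0$, then $L\le C$, and the scalar example $M=1-\delta$ suffices. For $c>0$ it has $p^m=\min\{1,mc/(1-\delta)\}$.

- With $c=1/(2k)$, we get $|p^k-q^k|\ge\delta|q^k|$.
- With $c=1/k$, we have $Q=1$, $F^m=0$ for $m\le k$, and $\sum_{m\le k}u^m=\delta$. Only indices $m\ge(1-\delta)k$ contribute, and there are at most $2\delta k$ of them when $k\ge\delta^{-2}$. By Cauchy–Schwarz, the left side of (12) is at least $\delta/4$.

From now on $\log\nu\ge6$, so that $L\le C\log\nu$.

### A. The construction

As in the classical examples for the Rademacher–Menshov inequality [14], we use a Hilbert matrix:

$$T_{ji}=\frac1{(j-i+\frac12)\log\nu},\qquad1\le i,j\le\nu.$$

The convolution kernel $1/(s+\frac12)$, $s\in\mathbb Z$, has a symbol of modulus $\pi$. Hence $\|T\|\le\pi/\log\nu$. The absolute row and column sums of $T$ are at most $2(2+\log\nu)/\log\nu\le3$.

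Put $K=2^{\lfloor\log_4k\rfloor}$, $\tau_i=2^iK$ and $\xi_i^m=\min\{1,m/\tau_i\}$. Then $\sqrt k\le\tau_i\le k$. Call $j$ *central* if $\nu/4\le j\le3\nu/4$. There are at least $\nu/3$ central indices, and each satisfies

$$(T\xi^{\tau_j})_j\ge\tfrac12,\qquad(T\xi^{\tau_j})_j-(T\xi^k)_j\ge\tfrac12. \tag{16}$$

Indeed, after multiplication by $\log\nu$, the two left sides are

$$\sum_{s=0}^{j-1}\frac1{s+\frac12}-\sum_{s=1}^{\nu-j}\frac{2^{-s}}{s-\frac12}\qquad\text{and}\qquad\sum_{s=1}^{\nu-j}\frac{1-2^{-s}}{s-\frac12}.$$

Both are at least $\log(\nu/2)-2\ge\frac12\log\nu$. Moreover, $(T\xi^m)_j$ is nonincreasing for $m\ge\tau_j$, since only the coordinates $i>j$ still move and $T_{ji}<0$ for those.

For $a>0$ and $g\in\mathbb N$, define $M$ on $(\mathbb R^\nu)^g\times\mathbb R^\nu$ by

$$(I-M)(x_1,\dots,x_g,y)=\frac ag\Big(T^\top y,\dots,T^\top y,\ T\sum_{l=1}^gx_l\Big).$$

This matrix is symmetric, and $\|I-M\|\le\pi a/(\sqrt g\log\nu)$.

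In each of the first $g$ blocks, take $c=(1/\tau_i)_i$. Write $p^m=(x_1^m,\dots,x_g^m,y^m)$, and let $\varepsilon^m$ be the last block of $e^m$. Since $\|y^m\|_\infty\le1$, Lemma 2 gives $\|x_l^m-\xi^m\|_\infty\le6a/g$. Therefore

$$\|\varepsilon^m-aT\xi^m\|_\infty\le18a^2/g. \tag{17}$$

### B. The subgradients

Take $c=0$ in the last block, $a=4$, and

$$g=\max\Big\{1152,\ \Big\lceil\Big(\frac{4\pi}{\delta\log\nu}\Big)^2\Big\rceil\Big\}.$$

Then $\|I-M\|\le\delta$, and the dimension is $(g+1)\nu\le300\delta^{-2}\nu\le n$.

Let $j$ be central. By (16), the monotone input $4(T\xi^m)_j$ falls by at least $2$ on $[\tau_j,k]$. It therefore drives any initial state to $-1$. Lemma 2 and (17) give

$$|y_j^k+1|\le576/g\le\tfrac12.$$

The last block of $q^k$ is zero, and $Q^2=g\nu$. Hence

$$\frac{\|p^k-q^k\|}{Q}\ge\frac1{\sqrt{12g}}\ge\frac\eta C.$$

### C. The iterates

Assume $k\ge\delta^{-2}$. Take $g=1$, $a=\min\{1/72,\ \delta\log\nu/\pi\}$, and $c=(1/\tau_i)_i$ in the last block as well. Then $\|I-M\|\le\delta$, $Q^2=2\nu$ and $a\tau_j\ge1$. Lemma 2 gives $\|y^m-\xi^m\|_\infty\le6a$.

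Consider a central coordinate $j$ of the last block. We have $F_j^m=0$ for $m\le\tau_j$. On the other hand, (13), (16) and (17) give

$$\sum_{m\le\tau_j}u_j^m=1-y_j^{\tau_j}+\varepsilon_j^{\tau_j}\ge\frac a2-18a^2\ge\frac a4.$$

A nonzero term requires $|y_j^m|=1$, and hence $m\ge(1-6a)\tau_j$. There are at most $7a\tau_j$ such terms. By Cauchy–Schwarz,

$$\sum_{m\le\tau_j}(2m-1)|u_j^m|^2\ge\frac{\tau_j}2\cdot\frac{(a/4)^2}{7a\tau_j}=\frac a{224}.$$

Summing over the central indices gives at least $aQ^2/1344\ge\eta Q^2/C$. This proves Theorem 2(3). ∎

### D. The flow

Fix $\nu=\lfloor\sqrt n/300\rfloor$ with $\log\nu\ge6$. The arguments above apply to every sufficiently large integer $K$ and to $k=\tau_\nu$. Rescale so that $\lambda=1/K$ and the nonzero data are $2^{-i}$, and let $K\to\infty$.

The bound of Section V-B passes to the limit at $t=2^\nu$. In Section V-C, the weak limit $u_j$ vanishes before time $(1-6a)2^j$, and its integral over $[0,2^j]$ is at least $a/4$. Cauchy–Schwarz gives $\int_0^{2^j}s|u_j|^2ds\ge a/C$, while hard shrinkage vanishes on this interval. For smaller $\nu$, pass to the limit in the scalar examples in the same way, with $\lambda=1/k$. This proves the lower bounds in Corollary 1. ∎

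## VI. Conclusion

For Riesz bases satisfying (9), iterated soft shrinkage is firm shrinkage up to an error of order $\eta$, in the sense of (11) and (12). This order is optimal in the stated range. In particular, for every fixed $\delta>0$, the worst relative error reaches an absolute constant when the dimension and the number of steps are large enough. For arbitrary dictionaries, the exact substitute for $\bar u^k=w^k$ is the cardioid (5).

The extremal bases are finite-rank perturbations of an orthonormal basis. We do not claim that a filter-bank wavelet basis attains the logarithm, and we have not optimized the absolute constants in Theorem 2.

## Appendix A: The Proof of Theorem 1

*Proof of Lemma 1.* Put $h_m=\phi(v^m)-\phi(y)$ and $b=\ell_{m-1}-\ell_m$. The subgradient inequality gives

$$h_m\le\langle v^{m-1}-v^m,v^m-y\rangle\le\ell_mb.$$

This is (8) for $m=1$. For $m\ge2$, the subgradient inequality also gives

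$$h_m\le h_{m-1}-\|v^m-v^{m-1}\|^2\le h_{m-1}-b^2.$$

Let $a=(\ell_0-\ell_{m-1})/(m-1)$. The induction hypothesis is $h_{m-1}\le(\ell_m+b)a$, and we must prove

$$h_m\le\ell_m\Big(a+\frac{b-a}m\Big).$$

If $b\le a$, this follows from $h_m\le\ell_mb$. If $b>a$, then $\ell_m=\ell_0-(m-1)a-b\ge-mb$, and so

$$h_m\le\ell_ma-b(b-a)\le\ell_ma+\frac{\ell_m}m(b-a).\qquad∎$$

**(1)** Apply Lemma 1 with $y=kr$. By (7), $\ell_0=k\|r\|$, $\ell_k=k\|z\|$ and $\phi(v^k)-\phi(y)\ge-k\langle r,z\rangle$. This gives (5).

**(2)** Inequality (5) implies $\|z\|\le2\|r\|$. Since $f-\Psi\bar u^k=r+z$, the upper bound follows. For the lower bound, (5) gives

$$\|r+z\|^2\ge\|r\|^2-2\|r\|\|z\|+3\|z\|^2\ge\tfrac23\|r\|^2.$$

**(3)** By approximation, assume $0<\alpha<\pi$ and $0<\rho<1+\cos\alpha$. We construct a planar proximal trajectory that first turns rapidly around the regularized minimizer and then moves slowly to the required point. Rotation with little loss of radius is the mechanism in Baillon's example [16].

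*(i) A polygon.* Let $y=(1,0)$ and $\beta=(\pi-\alpha)/(N+1)$. For $0\le i\le N+1$, let $z_i$ have polar angle $\pi-i\beta$. Give it radius $\gamma^i$ if $i\le N$, and radius $\rho$ if $i=N+1$. Put $b_i=z_i-z_{i-1}$. We claim that $N$ and $\gamma$ can be chosen so that

$$\langle b_i,\zeta-z_i\rangle>0\qquad\text{for }1\le i\le N,\ \ \zeta\in\{0,z_{i+1},\dots,z_{N+1}\}, \tag{18}$$

$$\langle y-b_{N+1},z_j\rangle>0\qquad\text{for }j=N,N+1. \tag{19}$$

First take $N$ large and $\gamma=\cos\beta$. For $i\le N$ and $j>i$, we have $b_i\perp z_i$ and

$$\langle b_i,z_j-z_i\rangle=\|b_i\|\|z_j\|\sin((j-i)\beta)>0.$$

As $N\to\infty$, $z_N\to(\cos\alpha,\sin\alpha)$. The two expressions in (19) therefore tend to $1+\cos\alpha-\rho$ and $\rho(1+\cos\alpha-\rho)$. Fix $N$ so that (19) holds, and decrease $\gamma$ slightly. The strict inequalities persist, and now $\langle b_i,z_i\rangle=\gamma^{2i-1}(\gamma-\cos\beta)<0$. This is the remaining case $\zeta=0$ of (18).

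*(ii) A convex function.* For a large integer $R$, put $k=\sum_{i=1}^{N+1}R^i$ and

$$h_{N+1}=-R^{-N-1}\langle b_{N+1},z_{N+1}\rangle,\qquad h_{i-1}=h_i+R^{-i}\|b_i\|^2.$$

Define the affine functions

$$A_0(\zeta)=-\langle y,\zeta\rangle/k,\qquad A_i(\zeta)=h_i-R^{-i}\langle b_i,\zeta-z_i\rangle\quad(1\le i\le N+1).$$

Then $A_i(z_j)=h_j$ for $i\ge1$ and $j\in\{i-1,i\}$, and $A_0(0)=A_{N+1}(0)=0$. As $R\to\infty$, we have $R^{j+1}h_j\to\|b_{j+1}\|^2>0$ for $j<N$, while $h_N,h_{N+1}=O(R^{-N-1})$.

For large $R$, it follows that $A_i(z_j)\le h_j$ and $A_i(0)\le0$ for all $i,j$. The cases not yet covered are these:

- Let $1\le i\le N$, and let $\zeta=0$ or $\zeta=z_j$ with $j>i$. By (18), $R^iA_i(\zeta)$ has a negative limit, whereas $R^ih_j\to0$.
- If $j\le i-2$, or if $i=0$ and $j<N$, then $A_i(z_j)=O(R^{-j-2})<h_j$.
- If $j\in\{N,N+1\}$, then $R^{N+1}(h_j-A_0(z_j))$ has a positive limit by (19).

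Set $\varphi(x)=\max_iA_i(x-y)$. Then $-y/k\in\partial\varphi(y)$, so $\operatorname{prox}_{k\varphi}(0)=y$. Also, $-R^{-i}b_i$ is a subgradient along the whole segment $y+[z_{i-1},z_i]$. The iterates of $\operatorname{prox}_\varphi$ from $0=y+z_0$ therefore cross the $i$th segment in $R^i$ steps. They reach $y+z_{N+1}$ at step $k$.

*(iii) A dictionary.* Write $\varphi(x)=\max_i(a_i+\langle g_i,x\rangle)$. Choose $B>\max_ia_i$ so large that

$$\Pi=\{(x,t):|\langle g_i,x\rangle+t|\le B-a_i\text{ for all }i\}$$

contains $(x,B-\varphi(x))$ whenever $x$ is $y$ or one of the iterates above. Note that $t\le B-\varphi(x)$ on $\Pi$. In $\mathbb R^3$, take

$$\psi_i=\frac{(g_i,1/\epsilon)}{B-a_i},\qquad f=(0,0,1/\epsilon),\qquad\lambda=1.$$

By (7), $v^m$ and $kr$ are the projections of $v^{m-1}+f$ and $kf$, respectively, onto

$$\{v:\|\Psi^*v\|_\infty\le1\}=\{(x,\epsilon t):(x,t)\in\Pi\}.$$

Projecting $(x',\epsilon t')+\mu f$, with $\mu\in\{1,k\}$, amounts to minimizing

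$$\tfrac12\|x-x'\|^2+\tfrac{\epsilon^2}2(t-t')^2-\mu t$$

over $\Pi$. At $\epsilon=0$ this function is coercive on $\Pi$. In the cases at hand, its unique minimizer is $(x,B-\varphi(x))$ with $x=\operatorname{prox}_{\mu\varphi}(x')$. If $\epsilon\to0$ and $(x',t')$ converges, the minimizers stay bounded and every limit point minimizes the limiting function.

Induction over the $k$ steps now gives $v^k\to(y+z_{N+1},0)$. Likewise $kr\to(y,0)$. Hence $kz\to(z_{N+1},0)$, as required.

The constants $2$ and $3$ are approached at $\alpha=0$, $\rho=2$. The constant $\sqrt{2/3}$ is approached at $\cos\alpha=-2/3$, $\rho=1/3$. ∎

## Appendix B: The Proof of Theorem 2(1) and (2)

We use the notation of Section IV-A and write $\|p\|_M^2=\langle Mp,p\rangle$. Sums over $m$ run from $1$ to $k$ unless stated otherwise.

**Step 1: Energy bounds.** Since $\|\Psi^*v\|_M=\|v\|$, inequalities (6) and (15) give

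$$\|p^k\|_M^2\le9\|p_*\|_M^2\le54Q^2.$$

By (2), $\langle u^m,p^i-p^m\rangle\le0$ for all $i$. Take $i=k$, substitute $u^m=c-M\Delta p^m$, and use the identity

$$\|p^k\|_M^2=\sum_m\|\Delta p^m\|_M^2+2\sum_m\langle M\Delta p^m,p^k-p^m\rangle.$$

The result is

$$\sum_m\|\Delta p^m\|_M^2+2\sum_m(m-1)\langle c,\Delta p^m\rangle\le\|p^k\|_M^2. \tag{20}$$

With $(q,I)$ in place of $(p,M)$, (20) is an equality, because $F_j^m\ne0$ implies $q_j^k=q_j^m$.

Taking $i=m-1$ instead gives $\langle c,\Delta p^m\rangle\ge\|\Delta p^m\|_M^2$. Since $M\ge\frac12I$, we obtain

$$\|p^k\|^2\le108Q^2,\qquad\sum_m(2m-1)\|\Delta p^m\|^2\le108Q^2. \tag{21}$$

Similarly, $\sum_m(2m-1)\|\Delta q^m\|^2\le Q^2$. Because $u^m-F^m=\Delta q^m-M\Delta p^m$, these bounds prove (11) and (12) when $\delta L>1/32$.

Assume from now on that $\delta L\le1/32$. Steps 2 and 3 will show that

$$\|D\|\le544\,\delta LQ, \tag{22}$$

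which implies (11). For those two steps, increase $k$ to $2^N-1$, where $N=\lceil\log_2(k+1)\rceil$. This leaves $L$ unchanged, does not decrease $D$, and at most doubles $Q$. Note that $2^L>\min\{n,N\}$.

**Step 2: A maximal inequality.** Call the times $2^i-1$, $0\le i\le N$, *nodes*. All intervals below have nodes as endpoints. An interval between consecutive nodes is a *block*. For $I=[s,t]$, write $\Delta_Ip=p^t-p^s$ and define

$$\omega(I)=\max_{\{I_i\}}\sum_i\|\Delta_{I_i}p\|^2+\sum_{s<m\le t}m\|\Delta p^m\|^2,$$

where the maximum is over partitions of $I$. The function $\omega$ is finite and superadditive, and $\|\Delta_Ie\|\le\delta\,\omega(I)^{1/2}$.

The $i$th block has $2^{i-1}$ steps, each with $m\ge2^{i-1}$. By Cauchy–Schwarz, every block $I=[s,t]$ satisfies

$$\|\operatorname{osc}_Ie\|\le\delta\sum_{s<m\le t}\|\Delta p^m\|\le\delta\,\omega(I)^{1/2}.$$

We claim that every interval satisfies

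$$\|\operatorname{osc}_Ie\|\le8\delta L\,\omega(I)^{1/2}. \tag{23}$$

The proof is the Rademacher–Menshov bisection with a superadditive control (cf. [14], [15]). Split $I$ into a left piece, one block, and a right piece, where a piece may be a single point.

- If $N\le n$, choose the block so that each piece contains at most half of the blocks of $I$.
- If $n<N$, choose the first block whose union with the left piece has $\omega>\omega(I)/2$, or any block if $\omega(I)=0$. Both pieces then have $\omega\le\omega(I)/2$.

Repeat this on the nontrivial pieces, for $L$ generations in all. For each generation, form the two vectors with coordinates

$$\Big(\sum_{\text{pieces }I'}|\Delta_{I'}e_j|^2\Big)^{1/2}\qquad\text{and}\qquad\Big(\sum_{\text{chosen blocks }I'}(\operatorname{osc}_{I'}e_j)^2\Big)^{1/2}.$$

By superadditivity, each has norm at most $\delta\,\omega(I)^{1/2}$.

For $m\in I$, the passage from $s$ to $m$ uses at most one whole piece and one full or partial block from each generation. What remains is an initial part of a piece of generation $L$. Hence $\max_{m\in I}|e_j^m-e_j^s|$ is at most the sum of the $j$th coordinates of these $2L$ vectors, plus a remainder.

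If $N\le n$, the last pieces are points and the remainder vanishes. If $n<N$, the remaining part consists of an interval and part of a block, each with $\omega\le2^{-L}\omega(I)$. Each coordinate of the remainder is then at most $2\delta(2^{-L}\omega(I))^{1/2}$. Since $n<2^L$, its norm is at most $2\delta\,\omega(I)^{1/2}$.

Altogether, $\|\operatorname{osc}_Ie\|\le2(2L+2)\delta\,\omega(I)^{1/2}$, which proves (23).

**Step 3: A bound for $\omega$.** Take any partition $I_i=[s_{i-1},s_i]$ of $[0,k]$. Its lengths satisfy $h_i>s_{i-1}$, so they increase and $s_i\le2h_i$. Fix a coordinate $j$ and put $o_i=\operatorname{osc}_{I_i}e_j$. By Lemma 2,

$$\big|p_j^{s_i}-P(p_j^{s_{i-1}}+h_ic_j)\big|\le o_i.$$

Let $i_0$ be the first index with $h_i|c_j|\ge2$, or $\infty$ if there is none. For $i\le i_0$, we get

$$|\Delta_{I_i}p_j|\le\min\{h_i|c_j|,2\}+o_i,$$

and

$$\sum_{i\le i_0}\min\{h_i|c_j|,2\}\le\min\{k|c_j|,6\}\le6|q_j^k|.$$

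For $i\ge i_0$, we get $|p_j^{s_i}-\operatorname{sign}c_j|\le o_i$. Thus $|\Delta_{I_i}p_j|\le o_i+o_{i-1}$ for $i>i_0$. Combining the two ranges,

$$\Big(\sum_i|\Delta_{I_i}p_j|^2\Big)^{1/2}\le6|q_j^k|+2\Big(\sum_io_i^2\Big)^{1/2}.$$

Put $\Omega=\omega([0,k])^{1/2}$. Take the $\ell^2$ norm in $j$, apply (23) on each $I_i$, and use superadditivity. This gives

$$\Big(\sum_i\|\Delta_{I_i}p\|^2\Big)^{1/2}\le6Q+16\delta L\,\Omega.$$

Maximizing over partitions and using (21), we find $\Omega\le17Q+16\delta L\,\Omega$. Hence $\Omega\le34Q$. By (14) and (23), $\|D\|\le272\,\delta LQ$. Returning to the original $k$ proves (22).

**Step 4: The individual iterates.** Put $d^m=p^m-q^m$. Fix a coordinate, drop its index, and assume $c\ge0$ by symmetry. Let $\tau$ be the first $m$ with $mc\ge1$, with $\tau=\infty$ if $c=0$. Write

$$\alpha=\Delta q^m\in[0,c],\qquad\beta=\Delta p^m,\qquad\varepsilon=\Delta e^m.$$

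By (13), $\beta$ lies between $0$ and $c+\varepsilon$, so $\beta(\beta-c)\le\beta\varepsilon$. There are three cases.

(i) If $m<\tau$, then $\alpha=c$ and $(\beta-\alpha)^2\le\beta\varepsilon-c(\beta-\alpha)$.

(ii) If $m>\tau$, then $\alpha=0$ and $(\beta-\alpha)^2\le\beta\varepsilon+c(\beta-\alpha)$.

(iii) If $m=\tau$, put $\sigma=|\beta-\alpha|$. For $\beta\in[0,c]$ we have $\sigma(\sigma-c)\le0$. Otherwise $\sigma\le\max\{\beta,c-\beta\}$ gives $\sigma(\sigma-c)\le\beta(\beta-c)$. In both cases, $\sigma^2\le|\beta\varepsilon|+c\sigma$.

Since $|\Delta d^m|\le2D$, these cases combine to give

$$(\Delta d^m)^2\le|\beta\varepsilon|+c\,\Delta d^m-2c\,\Delta d^m\mathbf 1_{m<\tau}+4cD\,\mathbf 1_{m=\tau}.$$

Multiply by $2(m-1)$ and sum over $m$. With $s=\min\{\tau-1,k\}$, we have $sc\le|q^k|$, and summation by parts gives $|\sum_{m\le s}(m-1)\Delta d^m|\le2sD$. Each of the last two terms therefore contributes at most $8|q^k|D$. Summing over the coordinates,

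$$2\sum_m(m-1)\|\Delta d^m\|^2\le2\delta\sum_m(m-1)\|\Delta p^m\|^2+2\sum_m(m-1)\langle c,\Delta d^m\rangle+16Q\|D\|. \tag{24}$$

Subtract from (20) the corresponding equality for $q$:

$$2\sum_m(m-1)\langle c,\Delta d^m\rangle\le\|p^k\|_M^2-Q^2-\sum_m\big(\|\Delta p^m\|_M^2-\|\Delta q^m\|^2\big). \tag{25}$$

In each coordinate, $\Delta q_j^m$ has constant sign and nonincreasing modulus. Summation by parts gives $|\sum_m\Delta q_j^m\Delta d_j^m|\le|q_j^k|D_j$. Hence

$$\sum_m\big(\|\Delta p^m\|_M^2-\|\Delta q^m\|^2\big)\ge\sum_m\|\Delta d^m\|^2-2Q\|D\|-\delta\sum_m\|\Delta p^m\|^2. \tag{26}$$

Combining (24)–(26) with (21), we obtain

$$\sum_m(2m-1)\|\Delta d^m\|^2\le108\delta Q^2+(1+\delta)(Q+\|D\|)^2-Q^2+18Q\|D\|.$$

By (22) and $\delta L\le1/32$, the right side is at most $C\delta LQ^2$. Finally, $u^m-F^m=\Delta e^m-\Delta d^m$, and (21) gives $\sum_m(2m-1)\|\Delta e^m\|^2\le108\delta^2Q^2$. This proves (12). ∎

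## References

[1] J. Xu and S. Osher, "Iterative regularization and nonlinear inverse scale space applied to wavelet-based denoising," *IEEE Trans. Image Process.*, vol. 16, pp. 534–544, 2007.

[2] S. Osher, M. Burger, D. Goldfarb, J. Xu, and W. Yin, "An iterative regularization method for total variation based image restoration," *Multiscale Model. Simul.*, vol. 4, pp. 460–489, 2005.

[3] M. Burger, G. Gilboa, S. Osher, and J. Xu, "Nonlinear inverse scale space methods," *Commun. Math. Sci.*, vol. 4, no. 1, 2006.

[4] H.-Y. Gao and A. G. Bruce, "WaveShrink with firm shrinkage," *Statist. Sinica*, vol. 7, pp. 855–874, 1997.

[5] M. Burger, G. Gilboa, M. Moeller, L. Eckardt, and D. Cremers, "Spectral decompositions using one-homogeneous functionals," *SIAM J. Imaging Sci.*, vol. 9, 2016; arXiv:1601.02912.

[6] L. Bungert, M. Burger, A. Chambolle, and M. Novaga, "Nonlinear spectral decompositions by gradient flows of one-homogeneous functionals," *Anal. PDE*, vol. 14, 2021; arXiv:1901.06979.

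[7] R. Berthier, "Diagonal linear networks and the lasso regularization path," arXiv:2509.18766, 2025.

[8] J. Wu, P. L. Bartlett, M. Telgarsky, and B. Yu, "Benefits of early stopping in gradient descent for overparameterized logistic regression," in *Proc. ICML*, 2025; arXiv:2502.13283.

[9] H. Brézis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. Amsterdam: North-Holland, 1973.

[10] R. T. Rockafellar, "Augmented Lagrangians and applications of the proximal point algorithm in convex programming," *Math. Oper. Res.*, vol. 1, pp. 97–116, 1976.

[11] W. Yin, S. Osher, D. Goldfarb, and J. Darbon, "Bregman iterative algorithms for $\ell_1$-minimization with applications to compressed sensing," *SIAM J. Imaging Sci.*, vol. 1, pp. 143–168, 2008.

[12] A. B. Taylor, J. M. Hendrickx, and F. Glineur, "Exact worst-case performance of first-order methods for composite convex optimization," *SIAM J. Optim.*, vol. 27, 2017; arXiv:1512.07516.

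[13] M. A. Krasnosel'skii and A. V. Pokrovskii, *Systems with Hysteresis*. Berlin: Springer, 1989.

[14] B. S. Kashin and A. A. Saakyan, *Orthogonal Series*. Providence, RI: AMS, 1989.

[15] F. Móricz, "Moment inequalities and the strong laws of large numbers," *Z. Wahrsch. Verw. Gebiete*, vol. 35, pp. 299–314, 1976.

[16] J.-B. Baillon, "Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$," *J. Funct. Anal.*, vol. 28, pp. 369–376, 1978.
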